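# Fair $k$-center with exact ratios and outliers: a 6-approximation and a lower bound of 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair $k$-center with outliers, every cluster must contain $m$ groups in a prescribed ratio $t_1:t_2:\ldots:t_m$. The first group is clustered completely, and the surplus of the other groups is discarded. Arutyunova, Fast, Hennes, Krollmann, Schmidt, and Schmidt [2] gave a $14$-approximation for arbitrary ratios and a $4$-approximation for $t_1=1$.

We lower the factor $14$ to $6$ for arbitrary ratios, and to $4$ for $t_1=2$. We also prove that every factor below $4$ is NP-hard to achieve when $m$ is part of the input, even for the ratio $1:1:\ldots:1$. Hence $4$ is the exact approximation threshold for $t_1\in\{1,2\}$.

## 1 Introduction

Since the work of Chierichetti, Kumar, Lattanzi, and Vassilvitskii [5], a standard way to make a clustering fair has been to color the points by group and prescribe the share of each color in every cluster. Exact shares are only possible if the input has the right color counts. Arutyunova et al. [2] remove this restriction by allowing outliers. For example, $400$ red and $610$ blue points can be clustered in the ratio $2:3$ once ten blue points are left out. The algorithm chooses these ten points together with the clusters, and it minimizes the largest radius.

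The algorithms of [2] first form *fairlets*, which are minimal fair sets, and then cluster them. For $t_1\ge 2$ the fairlets come from a capacitated clustering, and this step accounts for $12\,\mathrm{OPT}$ of the total $14\,\mathrm{OPT}$.

We compute no fairlets. We choose the final centers first and then decide only *how many* points each center receives. Maximum flows do the rest. Table 1 lists the results.

**Table 1.** Approximation factors for fair $k$-center with outliers. The lower bounds assume $\mathrm P\neq\mathrm{NP}$ and that $m$ is part of the input.

| ratio | known [2] | new algorithm | new lower bound |
|---|---|---|---|
| $1:t_2:\ldots:t_m$ | $4$ | – | $4$ (Theorem 3.1) |
| $2:t_2:\ldots:t_m$ | $14$ | $4$ (Theorem 2.2) | $4$ (Theorem 3.1) |
| $t_1:t_2:\ldots:t_m$ | $14$ | $6$ (Theorem 2.4) | $4$ (Theorem 3.1) |

The $6$-approximation solves a linear program. A flow-based version has factor $8$ and the same running time as the algorithm of [2] (Theorem 2.3). As in [2], every center belongs to its own cluster.

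### 1.1 Related work

**Exact ratios without outliers.** Rösner and Schmidt [15] gave a $14$-approximation for multiple colors. Bercea et al. [3] improved it to $5$ and obtained $7$ for fair $k$-supplier. These algorithms must be told which points to cluster, so they do not cover the present model. Since the number of outliers may be zero, Theorem 2.2 also improves the factor $5$ for ratios such as $2:3$ and $2:3:3$. Parameterized algorithms for fairness with outliers appear in [6, 8].

**Techniques.** Guessing the radius and taking an independent set in a threshold graph goes back to Hochbaum and Shmoys [10]. Passing remainders along a tree of centers is due to Khuller and Sussmann [11]. The closest predecessor of our $6$-approximation is [3], which combines such a tree with an LP that reserves one fairlet's worth of points at each center. From [2] we take the choice of centers within the first color and the use of one flow per remaining color. To keep centers in their own clusters, we add a forest rounding in the style of Lenstra, Shmoys, and Tardos [12].

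**Lower bounds.** The problem inherits the lower bound $2$ from $k$-center. Hardness below $3$ is known for fair assignment to fixed centers [3], and for a different problem with quotas on the centers [16]. Anegg et al. [1] show that colorful $k$-center with many colors is inapproximable. Our reduction shares their idea of encoding covering constraints by colors.

### 1.2 Definitions

An instance consists of a metric space $(P,d)$ with $n$ points, a partition of $P$ into color classes $H_1,\ldots,H_m$, an integer $k\geq 1$, and positive integers $t_1,\ldots,t_m$ with greatest common divisor $1$. As in the one-sided model of [2], we assume throughout that $N=|H_1|/t_1$ is an integer and that $|H_i|\ge t_iN$ for all $i$.

A set is *fair* if, for some integer $q\ge0$, it contains exactly $qt_i$ points of each $H_i$. It is a *fairlet* if $q=1$.

**Definition 1.1.** A *solution* is a set $C\subseteq P$ of at most $k$ centers and a map $\alpha\colon P\to C\cup\{\perp\}$ such that every cluster $\alpha^{-1}(c)$ is fair and no point of $H_1$ is mapped to $\perp$. Its *cost* is the maximum of $d(p,\alpha(p))$ over all $p$ with $\alpha(p)\neq\perp$. It is *center-aware* if $\alpha(c)=c$ for all $c\in C$.

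The points mapped to $\perp$ are the *outliers*. Every solution has exactly $|H_i|-t_iN$ outliers in $H_i$. We write $\mathrm{OPT}$ for the minimum cost of any solution, center-aware or not. The graph $G_r$ has vertex set $H_1$ and joins two points if their distance is at most $2r$.

## 2 The algorithms

All our algorithms cluster $H_1$ first. For $S\subseteq H_1$, the *radius* of a map $\sigma\colon H_1\to S$ is $\max_h d(h,\sigma(h))$. We call $\sigma$ a *base clustering* if $|S|\le k$ and, for every $s\in S$, we have $\sigma(s)=s$ and $t_1$ divides $|\sigma^{-1}(s)|$.

**Algorithm 1** (framework for a guess $r$ and a factor $\beta$).

1. Compute a base clustering $\sigma\colon H_1\to S$ of radius at most $\beta r$.
2. For each $i\ge2$, use a maximum flow to give every $s\in S$ exactly $\frac{t_i}{t_1}|\sigma^{-1}(s)|$ points of $H_i$ within distance $\beta r$, using no point twice.
3. Declare all unassigned points to be outliers.

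A run *fails* if one of its steps cannot be carried out. We show that no run with $r\ge\mathrm{OPT}$ fails, and we find $r$ by binary search.

To analyze Step 2, we define a *fractional completion of $\sigma$ of radius $R$*. It consists of numbers $x_{ps}\ge0$, for $p\in P\setminus H_1$ and $s\in S$, that vanish if $d(p,s)>R$ and satisfy
$$\sum_{s\in S}x_{ps}\le 1\quad(p\notin H_1),\qquad \sum_{p\in H_i}x_{ps}=\frac{t_i}{t_1}|\sigma^{-1}(s)|\quad(s\in S,\ i\ge2).$$
The following lemma is proved in Appendix A.

**Lemma 2.1.**

(a) If the base clustering from Step 1 has a fractional completion of radius $\beta r$, then Algorithm 1 returns a center-aware solution of cost at most $\beta r$.

(b) If $r\ge\mathrm{OPT}$, then every map $\sigma\colon H_1\to S$ of radius at most $\rho$ has a fractional completion of radius $\rho+2r$.

### 2.1 $2:t_2:\ldots:t_m$-fairness

For $t_1=2$ we need clusters of even size in $H_1$. We let a perfect matching guide the choice of centers. Each center other than a root then has a private nearby point with which it can correct its parity.

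**Algorithm 2** (base clustering for $t_1=2$).

1. Compute a perfect matching $M$ of $G_r$. Set $S=D=\emptyset$.
2. While $D\ne H_1$:
   - If some $\{h,s\}\in M$ has $h\in D$ and $s\notin D$, choose this $s$. Set $\operatorname{link}(s)=h$, and let the *parent* $\pi(s)$ be the center whose region contains $h$.
   - Otherwise choose any $s\in H_1\setminus D$ and call it a *root*.
   - In both cases add $s$ to $S$, define its *region* $R_s=\{p\in H_1\setminus D: d(p,s)\le2r\}$, and add $R_s$ to $D$.
3. Process the non-root centers in reverse order of creation. If $|R_s|$ is currently odd, move $\operatorname{link}(s)$ from $R_{\pi(s)}$ to $R_s$.
4. Assign the points of each $R_s$ to $s$.

Appendix B shows that this gives a base clustering of radius at most $2r$ whenever $r\geq\mathrm{OPT}$. We can therefore take $\beta=4$.

**Theorem 2.2.** There is a center-aware $4$-approximation for $2:t_2:\ldots:t_m$-fair $k$-center with outliers that runs in time $O(n^{2.5}\log n)$.

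### 2.2 $t_1:t_2:\ldots:t_m$-fairness

For larger $t_1$, a single point cannot correct every remainder. We instead arrange the centers in trees and pass remainders towards the roots.

The *skeleton* of $G_r$ is built as follows. Start with a set $S$ containing one root from each component. While some vertex $s$ has graph distance exactly $2$ from $S$, choose a center $\pi(s)\in S$ at graph distance $2$ from $s$, and add $s$ to $S$ with parent $\pi(s)$.

A map $\sigma_0\colon H_1\to S$ is *proper* if it has radius at most $2r$ and gives every center at least $t_1$ points.

**Algorithm 3** (base clustering for arbitrary $t_1$).

1. Build the skeleton $(S,\pi)$.
2. Compute a proper map $\sigma_0$.
3. For each $s\in S$, count the points that $\sigma_0$ assigns to $s$ and its descendants. Let $b_s\in\{0,\ldots,t_1-1\}$ be this number modulo $t_1$.
4. For each non-root $s$, reassign $b_s$ points of $\sigma_0^{-1}(s)\setminus\{s\}$ to $\pi(s)$. Return the resulting map $\sigma$.

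The result has radius at most $6r$. So if we find any proper map by a maximum flow, Lemma 2.1 allows $\beta=8$.

**Theorem 2.3.** There is a center-aware $8$-approximation for $t_1:\ldots:t_m$-fair $k$-center with outliers that runs in time $O(n^{2+o(1)}\log n)$.

To reach $\beta=6$, we choose $\sigma_0$ so that every center can pass on nearby points of *all* colors. Consider the following LP. It has variables $x_{ps}\ge0$ for $p\in P$ and $s\in S$. We fix $x_{ps}=0$ if $d(p,s)>4r$, and also if $p\in H_1$ and $d(p,s)>2r$. With $\ell_s=\sum_{h\in H_1}x_{hs}$, the constraints are
$$\sum_{s\in S}x_{ps}=1\quad(p\in H_1),\qquad\sum_{s\in S}x_{ps}\le1\quad(p\notin H_1),\tag{1}$$
$$\sum_{p\in H_i}x_{ps}=\frac{t_i}{t_1}\,\ell_s\qquad(s\in S,\ i\ge 2),\tag{2}$$
$$\sum_{p\in H_i:\ d(p,s)\le2r}x_{ps}\ge t_i\qquad(s\in S,\ i\ge1).\tag{3}$$

**Algorithm 4** (proper map from the LP).

1. Compute a feasible solution $x$.
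2. By canceling cycles, turn $(x_{hs})_{h\in H_1,s\in S}$ into a nonnegative matrix $x'$ with the same row and column sums whose support is a forest inside the old support. The support is viewed as a bipartite graph between $H_1$ and a separate copy of $S$.
3. Root each tree of this forest at a center. Let $\sigma_0(h)$ be the parent of $h$ in the forest.

Using Algorithm 4 in Step 2 of Algorithm 3 gives our main algorithmic result. Theorems 2.3 and 2.4 are proved in Appendix C.

**Theorem 2.4.** There is a polynomial-time center-aware $6$-approximation for $t_1:\ldots:t_m$-fair $k$-center with $|H_i|-\frac{t_i}{t_1}|H_1|$ outliers from each $H_i$. Here $m$ and $t_1,\ldots,t_m$ are part of the input.

## 3 Lower bound and further considerations

We now show that Theorem 2.2 and the $4$-approximation of [2] are optimal.

Fix coprime integers $1\le a\le b$. Let $U$ be a finite set, let $\mathcal L$ be a family of subsets of $U$ that includes all singletons, and let $\mathcal E$ be a family of nonempty subsets of $U$. A *vertex cover* of $\mathcal E$ is a subset of $U$ that meets every member of $\mathcal E$.

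Build a graph with a *pool* $o$, a vertex $v_L$ for each $L\in\mathcal L$, and three vertices $u,g_u,w_u$ for each $u\in U$. We call $w_u$ the *tip* of $u$. The edges are
$$\{o,v_L\}\ \ (L\in\mathcal L),\qquad \{v_L,u\}\ \ (u\in L\in\mathcal L),\qquad \{u,g_u\},\ \{g_u,w_u\}\ \ (u\in U).$$
We place points on these vertices. There are colors $1$ and $2$, and one further color for each $E\in\mathcal E$.

- Color $1$ has $a$ points at each $u\in U$.
- Color $2$ has $b$ points at each $u\in U$, and one point at each $v_L$ and each $g_u$.
- Color $E$ has $b$ points at each $u\in U\setminus E$, $b$ points at each tip $w_u$ with $u\in E$, and $b(|E|-1)$ points at the pool.

Points at different vertices have their graph distance. Distinct points at the same vertex have distance $1$. This is a metric. The target ratio is $a:b:\ldots:b$, so $N=|U|$ and the assumptions of Section 1.2 hold.

Away from the tips, each color $E$ is one fairlet short. Every solution must therefore reach the tips of a vertex cover of $\mathcal E$. With radius below $4$, a single center reaches only the tips of one member of $\mathcal L$. In Appendix D we choose $\mathcal L$ and $\mathcal E$ from two known gap problems and obtain the following.

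**Theorem 3.1.** For all fixed coprime $1\le a\le b$, it is NP-hard to distinguish instances of $a:b:\ldots:b$-fair $k$-center with outliers that have a center-aware solution of cost $1$ from instances with $\mathrm{OPT}\ge4$. In particular, unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(4-\varepsilon)$-approximation for any $\varepsilon>0$, even for the ratios $1:1:\ldots:1$ and $2:3:\ldots:3$.

Two questions are not settled here. For $t_1\ge3$, a gap between $4$ and $6$ remains. Also, the reduction uses a growing number of colors, so it does not exclude a factor below $4$ for fixed $m$.

## A Analysis of the framework

Fix an optimal solution and split each of its clusters into fairlets. Let $\mathcal F^*$ be the set of these fairlets. They are pairwise disjoint and cover $H_1$. For $h\in H_1$, let $f_h$ be the fairlet containing $h$. If $r\ge\mathrm{OPT}$, then every optimal cluster, and hence every fairlet in $\mathcal F^*$, has diameter at most $2r$.

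**Lemma A.1.** Let $r\ge\mathrm{OPT}$. The size of every component of $G_r$ is divisible by $t_1$. If $S$ is independent in $G_r$, then $|S|\le k$ and the fairlets $f_s$, $s\in S$, are distinct.

*Proof.* The optimal clusters partition $H_1$ into at most $k$ cliques of $G_r$, each of size divisible by $t_1$. A component is a union of such cliques. An independent set meets each clique at most once. ∎

*Proof of Lemma 2.1.* (a) The network for color $i$ has an arc of capacity $1$ from the source to each $p\in H_i$, and from $p$ to each $s\in S$ with $d(p,s)\le\beta r$. The arc from $s$ to the sink has capacity $\frac{t_i}{t_1}|\sigma^{-1}(s)|$, which is an integer. The fractional completion is a flow that saturates all sink arcs, so an integral maximum flow saturates them too.

The cluster of $s$ then has $t_i\cdot|\sigma^{-1}(s)|/t_1$ points of each color $i$. It contains $s$ and has radius at most $\beta r$. All of $H_1$ is assigned.

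(b) Set $x_{ps}=0$ if $p$ is an outlier of the optimal solution. For $f\in\mathcal F^*$ and $p\in f\setminus H_1$, set
$$x_{ps}=\frac{|f\cap\sigma^{-1}(s)|}{t_1}.\tag{4}$$
These values sum to $1$ over $s$, because $|f\cap H_1|=t_1$. Every fairlet has $t_i$ points of color $i$, so
$$\sum_{p\in H_i}x_{ps}=\frac{t_i}{t_1}\sum_{f\in\mathcal F^*}|f\cap\sigma^{-1}(s)|=\frac{t_i}{t_1}|\sigma^{-1}(s)|.$$
If $x_{ps}>0$, then the fairlet of $p$ contains a point $h$ with $\sigma(h)=s$. Hence $d(p,s)\le d(p,h)+d(h,s)\le2r+\rho$. ∎

**Lemma A.2.** If Algorithm 1 succeeds for every $r\ge\mathrm{OPT}$, then $O(\log n)$ runs yield a center-aware $\beta$-approximation. The total time spent outside Step 1 is $O(n^{2+o(1)}\log n)$.

*Proof.* Sort the distinct pairwise distances. The list contains $\mathrm{OPT}$, so its largest entry succeeds. Binary search finds a successful entry $r$ that is either the first entry or follows a failing one. Failing entries are smaller than $\mathrm{OPT}$, so $r\le\mathrm{OPT}$. A successful run returns a center-aware solution of cost at most $\beta r$.

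The networks of one run have $O(n^2)$ arcs in total and polynomially bounded capacities. Their maximum flows take time $O(n^{2+o(1)})$ by [4]. ∎

## B Analysis of $2:t_2:\ldots:t_m$-fairness

*Proof of Theorem 2.2.* Let $r\ge\mathrm{OPT}$. The pairs $f\cap H_1$ with $f\in\mathcal F^*$ form a perfect matching of $G_r$, so Step 1 of Algorithm 2 succeeds. The set $D$ always consists of the current centers and their neighbors. Thus $S$ is independent, and $|S|\le k$ by Lemma A.1.

*The moves are valid.* Different centers have different links, since $M$ is a matching. The point $h=\operatorname{link}(s)$ is not a center chosen before $s$, because its neighbor $s$ was outside $D$. It is not a later center either, because $h$ was already in $D$. So $h$ is still in $R_{\pi(s)}$ when $s$ is processed, and no center leaves its own region. Since $\{h,s\}$ is an edge of $G_r$, the final radius is at most $2r$.

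*Non-root regions end up even.* A non-root region is even right after its center is processed. Otherwise it changes only when a child of its center is processed, and all children are processed earlier.

*Root regions end up even.* Whenever a root is chosen, $D$ is a union of edges of $M$. No later link lies in this set $D$, since its partner would then be covered already. Consequently, every non-root center belongs to the tree of the most recently chosen root.

The union of the regions of one tree is therefore $D'\setminus D$. Here $D$ is the covered set just before its root is chosen, and $D'$ is the covered set just before the next root is chosen, or $H_1$ for the last tree. Both sets are unions of edges of $M$, so $|D'\setminus D|$ is even. Moves stay within a tree and all non-root regions end up even. Hence the root region does too.

We have obtained a base clustering of radius at most $2r$. By Lemma 2.1, Algorithm 1 succeeds with $\beta=4$. The matching takes time $O(n^{2.5})$ by [13], and the rest of Algorithm 2 takes time $O(n^2)$. Lemma A.2 completes the proof. ∎

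## C Analysis of $t_1:t_2:\ldots:t_m$-fairness

Throughout this section, let $r\ge\mathrm{OPT}$.

**Lemma C.1.** The skeleton has one tree per component of $G_r$. The set $S$ is independent, $|S|\le k$, and $d(s,\pi(s))\le4r$ for every non-root $s$. There is a proper map $\sigma^*$ with $f_s\cap H_1\subseteq(\sigma^*)^{-1}(s)$ for all $s\in S$.

*Proof.* A new center is not adjacent to an earlier one, and it is joined to its parent by a path of two edges. Together with Lemma A.1, this proves the claims about the skeleton.

At termination every vertex has graph distance at most $1$ from $S$. Otherwise a shortest path from it to $S$ would contain a vertex at graph distance exactly $2$.

The fairlets $f_s$ are distinct by Lemma A.1. Map $f_s\cap H_1$ to $s$, and map every other point of $H_1$ to any center within distance $2r$. This map is proper. ∎

**Lemma C.2.** For every proper map $\sigma_0$, Algorithm 3 returns a base clustering $\sigma$ of radius at most $6r$. Moreover, $b_s=0$ for all roots, and
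$$|\sigma^{-1}(s)|=|\sigma_0^{-1}(s)|-b_s+\sum_{c:\,\pi(c)=s}b_c\qquad(s\in S).\tag{5}$$

*Proof.* The map $\sigma_0$ keeps every point in its component of $G_r$. So $b_s=0$ for roots by Lemma A.1. Since $S$ is independent, $\sigma_0(s)=s$, and Step 4 does not move centers. That step is possible because $b_s\le t_1-1\le|\sigma_0^{-1}(s)|-1$. It yields (5). A moved point is within $2r+4r$ of its new center.

Let $T_s$ be the number of points counted for $s$ in Step 3. Then $T_s=|\sigma_0^{-1}(s)|+\sum_{c:\pi(c)=s}T_c$ and $b_s\equiv T_s\pmod{t_1}$. Hence the right-hand side of (5) is divisible by $t_1$. ∎

*Proof of Theorem 2.3.* By Lemma C.1, a maximum flow finds disjoint sets of $t_1$ points of $H_1$, one within distance $2r$ of each center. Assigning every remaining point of $H_1$ to a nearest center gives a proper map. By Lemmas C.2 and 2.1, Algorithm 1 succeeds with $\beta=8$.

The skeleton can be built in time $O(n^2)$. To maintain the vertices at graph distance $2$ from $S$, scan the neighbors of each vertex when it first comes within graph distance $1$ of $S$. The flow takes time $O(n^{2+o(1)})$. Now apply Lemma A.2. ∎

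We turn to the LP-based choice of $\sigma_0$.

**Lemma C.3.** The LP (1)–(3) is feasible.

*Proof.* Take $\sigma^*$ from Lemma C.1. For $h\in H_1$, set $x_{hs}=1$ if $\sigma^*(h)=s$, and $x_{hs}=0$ otherwise. For the other colors use the fractional completion (4) of $\sigma^*$, which has radius $4r$. This respects the variables fixed to zero and satisfies (1) and (2).

All of $f_s\cap H_1$ is mapped to $s$, so $x_{ps}=1$ for every $p\in f_s$. These points are within $2r$ of $s$, which gives (3). ∎

The next lemma says that the rounding in Algorithm 4 takes less than one unit of load from each center and hands it to a nearby center.

**Lemma C.4.** Algorithm 4 runs in polynomial time and returns a proper map $\sigma_0$. There are numbers $a_s\in[0,1)$ and a partial map $\tau\colon S\to S$ such that
$$|\sigma_0^{-1}(s)|=\ell_s-a_s+\sum_{c:\,\tau(c)=s}a_c\qquad(s\in S).\tag{6}$$
Here $d(s,\tau(s))\le4r$ if $\tau(s)$ is defined, and $a_s=0$ otherwise.

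*Proof.* The LP has polynomial size. A cycle in the support has even length. Alternately increase and decrease its entries by the same amount until one becomes zero. This preserves all row and column sums and shrinks the support. After at most $n^2$ such steps the support is a forest.

Every point has row sum $1$, so every tree contains a center and every point has a parent. All edges of the forest have length at most $2r$. Hence $\sigma_0$ has radius at most $2r$.

If a center $s$ is a root of this forest, put $a_s=0$ and leave $\tau(s)$ undefined. Otherwise let the point $h$ be its parent, and put $a_s=x'_{hs}$ and $\tau(s)=\sigma_0(h)$. The row of $h$ sums to $1$ and also has a positive entry at $\tau(s)\neq s$, so $a_s<1$. Both centers are within $2r$ of $h$, so $d(s,\tau(s))\le4r$.

The set $\sigma_0^{-1}(s)$ consists of the children of $s$ in the forest. Add up their rows, each of which sums to $1$. The entries in column $s$ contribute $\ell_s-a_s$. The other nonzero entries are exactly the numbers $a_c$ with $\tau(c)=s$. This proves (6).

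Finally, (3) for $i=1$ gives $\ell_s\ge t_1$. By (6) we get $|\sigma_0^{-1}(s)|>t_1-1$, so $\sigma_0$ is proper. ∎

*Proof of Theorem 2.4.* Let $x$ be the LP solution and $\sigma_0$ the map computed by Algorithm 4. By Lemmas C.4 and C.2, Algorithm 3 turns $\sigma_0$ into a base clustering $\sigma$ of radius at most $6r$. By Lemmas 2.1(a) and A.2, it suffices to give a fractional completion of $\sigma$ of radius $6r$.

By (3), we can choose numbers $0\le y_{ps}\le x_{ps}$ for $p\notin H_1$ and $s\in S$ such that
$$y_{ps}=0\ \text{ if } d(p,s)>2r,\qquad\sum_{p\in H_i}y_{ps}=t_i\quad(i\ge2).$$
Each center $s$ sends the fraction $a_s/t_1$ of this reserve to $\tau(s)$ and the fraction $b_s/t_1$ to $\pi(s)$. That is, we set
$$\hat x_{ps}=x_{ps}-\frac{a_s+b_s}{t_1}\,y_{ps}+\sum_{c:\,\tau(c)=s}\frac{a_c}{t_1}\,y_{pc}+\sum_{c:\,\pi(c)=s}\frac{b_c}{t_1}\,y_{pc}.$$
We check the four requirements.

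*Nonnegativity.* We have $a_s+b_s<1+(t_1-1)=t_1$ and $y_{ps}\le x_{ps}$. Hence $\hat x_{ps}\ge0$.

*Row sums.* Recall that $a_s=0$ if $\tau(s)$ is undefined and $b_s=0$ if $\pi(s)$ is undefined. So everything subtracted at one center is added at another, and $\sum_s\hat x_{ps}=\sum_sx_{ps}\le1$.

*Column sums.* By (2), (6), and (5), for every $i\ge2$,
$$\sum_{p\in H_i}\hat x_{ps}=\frac{t_i}{t_1}\Big(\ell_s-a_s-b_s+\sum_{c:\,\tau(c)=s}a_c+\sum_{c:\,\pi(c)=s}b_c\Big)=\frac{t_i}{t_1}|\sigma^{-1}(s)|.$$

*Radius.* Suppose $\hat x_{ps}>0$. If $x_{ps}>0$, then $d(p,s)\le4r$. Otherwise $y_{pc}>0$ for some $c$ with $\tau(c)=s$ or $\pi(c)=s$. Then $d(p,s)\le d(p,c)+d(c,s)\le2r+4r=6r$. ∎

## D Analysis of the lower bound

We use two published gap theorems. Both are given by polynomial-time many-one reductions from SAT.

**Theorem D.1** (Petrank [14]). There is a constant $\delta\in(0,1)$ for which the following is NP-hard. Given a family of triples on $3q$ elements, distinguish whether it contains $q$ pairwise disjoint triples, or every subfamily of pairwise disjoint triples has size at most $(1-\delta)q$.

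**Theorem D.2** (Dinur, Guruswami, Khot, and Regev [7]; for the unweighted form see [9, Theorem 5]). For all $K\ge3$ and $\eta>0$ the following is NP-hard. Given a $K$-uniform hypergraph on a vertex set $V$, distinguish whether it has a vertex cover of size at most $\frac{1+\eta}{K-1}|V|$, or every vertex cover has size at least $(1-\eta)|V|$.

We place both problems on the same ground set.

**Lemma D.3.** Given $U,\mathcal L,\mathcal E$ as in Section 3 and integers $k_1,k_2$, it is NP-hard to distinguish the following cases.

- **Yes:** $U$ is the union of $k_1$ members of $\mathcal L$, and $\mathcal E$ has a vertex cover of size at most $k_2$.
- **No:** No union of at most $k_1+k_2$ members of $\mathcal L$ is a vertex cover of $\mathcal E$.

*Proof.* We may assume that $\delta$ is rational. Let $\eta=\delta/10$, and fix $K\geq3$ with $\frac{1+\eta}{K-1}\le\eta$. Apply both reductions to the same SAT formula.

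Taking disjoint copies of an instance preserves either promise. So, at polynomial cost, we can make the two ground sets equally large. Identify them by an arbitrary bijection, and call the result $U$, with $|U|=3q$. Let $\mathcal L$ consist of the triples and all singletons, and let $\mathcal E$ be the set of hyperedges. Put $k_1=q$ and $k_2=\lfloor3\eta q\rfloor$.

A satisfiable formula gives the Yes case. Suppose that the formula is unsatisfiable, and list at most $k_1+k_2$ members of $\mathcal L$ in any order. The members that add three new elements to the union are pairwise disjoint triples, so there are at most $(1-\delta)q$ of them. Every other member adds at most two elements. The union therefore has size at most
$$2(k_1+k_2)+(1-\delta)q\le(3+6\eta-\delta)q=(3-4\eta)q<(1-\eta)|U|.$$
It is too small to be a vertex cover. ∎

*Proof of Theorem 3.1.* Apply the construction of Section 3 to an instance from Lemma D.3, and set $k=k_1+k_2$. The resulting instance has polynomial size.

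*Yes case.* Let $X$ be a vertex cover with $|X|\le k_2$, and let $\mathcal L'\subseteq\mathcal L$ be a cover of $U$ by $k_1$ sets. We form one fairlet for each $u\in U$.

- If $u\in X$, the points at $u$ and $w_u$ together form a fairlet. Assign it to the point at $g_u$.
- If $u\notin X$, take the points at $u$ and, for each $E\ni u$, add $b$ points of color $E$ from the pool. Assign this fairlet to the point at $v_L$ for some $L\in\mathcal L'$ containing $u$.

The pool has enough points of each color $E$, because $|E\setminus X|\le|E|-1$. We have used at most $k$ centers and covered color $1$, and all assignment distances are $1$.

Every center is a so far unassigned point of color $2$. Discard centers with empty clusters, and exchange every other center with one point of color $2$ in its cluster. The solution is now center-aware and still has cost $1$.

*No case.* Suppose that a solution with center set $C$ has cost below $4$. Distances are integers, so its cost is at most $3$. For $c\in C$, let $A_c$ be the set of all $u\in U$ whose tip has graph distance at most $3$ from the vertex holding $c$.

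The vertices within graph distance $3$ of $w_u$ are exactly $w_u$, $g_u$, $u$, and the vertices $v_L$ with $u\in L$. Hence $A_c=\emptyset$ if $c$ is at the pool, $A_c=L$ if $c$ is at $v_L$, and $A_c$ is a singleton otherwise. So $A=\bigcup_{c\in C}A_c$ is a union of at most $k$ members of $\mathcal L$.

Let $E\in\mathcal E$. The solution assigns exactly $b|U|$ points of color $E$. The number of points of this color that are not at tips is
$$b(|U|-|E|)+b(|E|-1)=b(|U|-1).$$
So some point of color $E$ at a tip $w_u$ is assigned. Then $u\in E\cap A$. Thus $A$ is a vertex cover of $\mathcal E$, which contradicts the No case. We conclude that $\mathrm{OPT}\ge4$. ∎
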